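# How many linear covariates can nonparametric regression afford? Exact exponent and Gaussian cutoff under uniform design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a regression function of $d$ independent uniform covariates on $[-1,1]$, observed with Gaussian errors. The function and its derivatives up to order $s$ are bounded by one. It is nonlinear in a fixed number $k$ of covariates and affine in each of the others, with interactions of any order. For fixed $d$, the pointwise rate $n^{-2s/(2s+k)}$ does not involve the *linear covariates*. We determine how many of them can be afforded when $d$ grows. A linear covariate whose coordinate at the target point is $t$ has a price $\kappa(t)$, given by an elliptic integral. When the nonlinear covariates are known and the target point satisfies a Lyapunov condition, the minimax mean square error equals $\Phi\big((\sum_j\kappa(x_j)-\log n)/\varsigma\big)^2+o(1)$, for an explicit $\varsigma$. At a typical point it jumps from 0 to 1 at $d\approx2.70\log n$. For such a point and $d\sim c\log n$ we also find the exact exponent of the risk, which can be attained without knowing the nonlinear covariates. It has a second transition, beyond which it depends on neither $k$ nor $s$. The proofs solve a two-dimensional complex interpolation problem in terms of Jacobi elliptic functions.

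**Keywords:** multivariate nonparametric regression, linear covariates, minimax risk, cutoff, complex interpolation.

**AMS 2020 classifications:** 62G08, 62C20, 46B70.

## 1. Introduction

Suppose that we observe $n$ independent pairs from the model
$$Y_i=m(\mathbf X_i)+\varepsilon_i,\tag{1}$$
where $\mathbf X_i=(X_i(1),\dots,X_i(d))$ is uniform on $[-1,1]^d$ and $\varepsilon_i\sim N(0,\sigma_\varepsilon^2)$ is independent of $\mathbf X_i$. We want to estimate $m$ at an interior point $\mathbf x=(x_1,\dots,x_d)$.

Giordano and Parrella (2014) call a covariate *linear* if the partial derivative of $m$ along it does not depend on that covariate. Linear covariates may multiply each other, and they may multiply functions of the *nonlinear* ones. Let $C$ be a set of $k$ nonlinear covariates and let $A$ be its complement. We denote by $\mathcal M(C)$ the class of $s$ times continuously differentiable functions that are affine in each variable of $A$, and whose partial derivatives of orders $0,\dots,s$ are bounded by one. The minimax risk is
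$$\mathcal R_n=\inf_{\hat m}\ \sup_{m\in\mathcal M(C)}E\,[\hat m-m(\mathbf x)]^2 .$$
The estimator $\hat m=0$ shows that $\mathcal R_n\le1$.

Building on the RODEO of Lafferty and Wasserman (2008), Giordano and Parrella state the oracle rate $n^{-4/(4+k)}$ for their BID procedure. They observe that it does not involve the number of linear covariates, and they let this number grow like $\log n/\log\log n$ in their selection results. This suggests the question of the present paper: *what is the exact price of a linear covariate, and how many can be afforded before estimation becomes impossible?*

The usual theory of high-dimensional nonparametric regression assumes that few covariates are relevant. See Bertin and Lecué (2008), Comminges and Dalalyan (2012), and the GRID method of Giordano et al. (2020). Here all the covariates may be relevant. The closest exact threshold we know is that of Chatterjee and Diaconis (2018) for importance sampling, where $\log n$ must exceed a Kullback–Leibler divergence. It would be the relevant one if the linear covariates took only the values $\pm1$. Weinberger (2026) obtains sampling thresholds for low-degree polynomials under that discrete design, in integrated loss. Abakumov et al. (2026) prove Remez inequalities for multi-affine polynomials on the solid cube, with constants depending on the degree. These results do not determine $\mathcal R_n$.

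Our contributions, all for model (1) with $k$ and $s$ fixed, are the following.

- Under a Lyapunov condition on $\mathbf x$, we find $\mathcal R_n$ up to an additive $o(1)$. It has a cutoff with a Gaussian profile, whose location and width are given in closed form (Theorem 1).
- For all $n$, $d$ and interior $\mathbf x$, we find $\log\mathcal R_n$ up to an error of order $\sqrt{W\log(eW)}$, where $W=1+\|\mathbf x_A\|^2$ (Theorem 2). This gives the exact exponent at a typical point when $d\sim c\log n$ (Corollary 1).
- We show that this exponent can be attained when $C$ is unknown (Theorem 3).

Several tools are borrowed. The reduction to a modulus of continuity follows Donoho (1994). The three-lines theorem was used to bound such moduli in population recovery by Polyanskiy et al. (2017); see also De et al. (2020). Analytic families, their products and their comparison with the real interpolation method belong to the theory of Calderón (1964); see Bergh and Löfström (1976). Ullah (2026) gives sharp asymptotics for tensor powers of weighted $\ell^p$ norms, which are diagonal in a common basis. Our two norms are not of this kind. The step that we believe to be new is the explicit solution of their interpolation problem (Lemma 2), from which the threshold, the profile and the exponent all follow.

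Section 2 defines the price functions and Section 3 constructs the estimators. Section 4 states the results, and Section 5 treats an unknown $C$. The assumptions and the proofs are in the appendices. The letter $B$ denotes constants depending only on $k$, $s$ and $\sigma_\varepsilon$.

## 2. The price of a linear covariate

For $|t|\le1$ define
$$\kappa(t)=\int_0^1\frac{1-\sqrt{1-t^2y^2}}{y\sqrt{(1-y^2)(1-\frac89y^2)}}\,dy .\tag{2}$$
This is a power series in $t^2$ with positive coefficients. Elementary integrations give $\kappa(1)=\log4$ and
$$\kappa(t)\sim\frac{3\lambda_0}{\sqrt8}\,t^2\quad(t\to0),\qquad\lambda_0=\log(1+\sqrt2).$$
If $8/9$ is replaced by $0$, then (2) becomes the Kullback–Leibler divergence of a random sign with mean $t$ from a fair sign.

The function $\kappa$ will decide consistency. The rate requires a family of prices. For $t,\tau\in(0,1)$ let
$$J_\tau(t)=\int_0^{\operatorname{artanh}t}\frac{d\alpha}{\sqrt{1+\nu\sinh^2\alpha}},\qquad\nu=\frac{8(1-\tau^2)}{\tau^2}.$$
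For $\theta\in[0,1]$, let $\tau(t,\theta)\in[t,1)$ solve
$$J_\tau(t)=(1-\theta/2)\,J_\tau(\tau),\tag{3}$$
and put
$$\psi_\theta(t)=\int_0^\theta\kappa(\tau(t,\eta))\,d\eta,\qquad\psi_\theta(-t)=\psi_\theta(t),\qquad\psi_\theta(0)=0 .$$

**Lemma 1** (price functions). *For $\tau\in(0,1)$ we have $J_\tau(\tau)=\kappa'(\tau)/3$ and $\operatorname{artanh}\tau\le\kappa'(\tau)\le3\operatorname{artanh}\tau$. For $t\in(0,1)$, equation (3) has a unique solution in $[t,1)$. It is smooth in $(t,\theta)$, it equals $t$ at $\theta=0$, and it is at most $6t$. Moreover,*
$$0<\partial_\theta\psi_\theta(t)\le50t^2,\qquad0<\partial^2_\theta\psi_\theta(t)\le324t^2 .$$

The target point enters our results through
$$\mathcal K=\sum_{j\in A}\kappa(x_j),\quad\varsigma^2=\sum_{j\in A}(1-x_j^2)\kappa'(x_j)^2,\quad\Psi(\theta)=\sum_{j\in A}\psi_\theta(x_j),\quad W=1+\sum_{j\in A}x_j^2 .$$
Note that $\Psi$ is convex, with $\Psi(0)=0$ and $\Psi'(0)=\mathcal K$.

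## 3. The estimators

Let $\mathcal P$ be the space of real polynomials that are affine in each variable of $A$. We write $\|f\|_\infty$ for the maximum of $|f|$ on the cube, which is attained at a vertex, and $\|f\|_2$ for the $L^2$ norm under the design. The modulus of the problem is
$$\omega(L)=\max\{f(\mathbf x_A):f\in\mathcal P,\ \|f\|_\infty\le1,\ \|f\|_2\le e^{-L}\},\qquad L\in\mathbb R .$$
Give $\mathcal P\times\mathcal P$ the norm $\max(\|f_1\|_\infty,e^L\|f_2\|_2)$. On the diagonal, the functional $(f,f)\mapsto f(\mathbf x_A)$ has norm $\omega(L)$. Extending it by the Hahn–Banach theorem, we obtain a weight $g_L\in\mathcal P$ such that
$$\|g_L\|_2\le e^L\omega(L),\qquad\big|E[f(\mathbf X_A)g_L(\mathbf X_A)]-f(\mathbf x_A)\big|\le\omega(L)\|f\|_\infty\quad(f\in\mathcal P).\tag{4}$$

The nonlinear covariates are smoothed by ordinary kernels. For $h\in(0,1]$, choose an interval of length $h$ in $[-1,1]$ that contains $x_j$. Let $K_{j,h}$ vanish outside it, and inside it let $K_{j,h}$ be the polynomial of degree at most $s$ with $E[K_{j,h}(X(j))q(X(j))]=q(x_j)$ for all polynomials $q$ of degree at most $s$. By scaling, $|K_{j,h}|\le B/h$.

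Put $K_h=\prod_{j\in C}K_{j,h}$. For $m\in\mathcal M(C)$, the function $f_h=E[K_h(\mathbf X_C)m(\mathbf X_C,\cdot)]$ belongs to $\mathcal P$. Taylor's formula and the bound on $K_{j,h}$ give
$$\|f_h-m(\mathbf x_C,\cdot)\|_\infty\le Bh^s,\qquad\|K_h\|_2^2\le Bh^{-k}.\tag{5}$$

Near the consistency threshold one bandwidth is enough, and we use
$$\hat m_{h,L}=\frac1n\sum_{i=1}^nY_i\,K_h(\mathbf X_{i,C})\,g_L(\mathbf X_{i,A}).\tag{6}$$
For the rate, we give each bandwidth its own weight on the linear covariates. Let $h_l=2^{-l}$ and $L_l=\frac12\log(nh_l^{2s+k})$, and let $l^*$ be the last index with $L_l\ge0$. If $k=0$, take $l^*=0$. With $D_0=K_1$ and $D_l=K_{h_l}-K_{h_{l-1}}$, define
$$\hat m=\frac1n\sum_{i=1}^nY_i\sum_{l=0}^{l^*}D_l(\mathbf X_{i,C})\,g_{L_l}(\mathbf X_{i,A}).\tag{7}$$

## 4. Theoretical results

The assumptions (A1)–(A4) are listed in Appendix A. Let $\Phi$ be the standard normal distribution function.

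**Theorem 1** (Gaussian cutoff). *Under (A1)–(A4), as $n\to\infty$,*
$$\mathcal R_n=\Phi\!\left(\frac{\mathcal K-\log n}{\varsigma}\right)^2+o(1).$$
*In particular, $\mathcal R_n\to0$ if and only if $(\log n-\mathcal K)/\varsigma\to+\infty$.*

**Remark 1:** Assumption (A4) is a Lyapunov condition. By Lemma 1, it holds whenever $\|\mathbf x_A\|\to\infty$ and the coordinates of $\mathbf x_A$ stay away from $\pm1$. It also holds almost surely for a point drawn from the design, when $d\to\infty$. The noise level, the smoothness and the nonlinear covariates do not appear in the limit.

Now put
$$\theta_k=\frac{2s}{2s+k},\qquad\varphi_n=\min_{0\le\theta\le\theta_k}n^{-\theta}e^{\Psi(\theta)} .$$

**Theorem 2** (rate of convergence). *Under (A1)–(A3), for all $n$ and $d$,*
$$\varphi_n\exp\{-B\sqrt{W\log(eW)}\}\ \le\ \mathcal R_n\ \le\ BW^2\varphi_n .$$
*The upper bound is attained by the estimator (7).*

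To describe a typical point, let
$$\bar\psi(\theta)=\int_0^1\psi_\theta(t)\,dt,\qquad c_k=\frac1{\bar\psi'(\theta_k)},\qquad c^*=\Big(\int_0^1\kappa(t)\,dt\Big)^{-1}.$$
Lemma 1 gives $c_k<c^*$. Numerical quadrature, which no proof uses, gives $c^*\approx2.70$.

**Corollary 1** (typical point). *Assume (A1)–(A2) with $C$ fixed. Let $x_1,x_2,\dots$ be independent and uniform on $(-1,1)$, and let $d/\log n\to c\in(0,\infty)$. For almost every such sequence,*
$$\mathcal R_n=n^{-\rho_k(c)+o(1)},\qquad\rho_k(c)=\max_{0\le\theta\le\theta_k}\{\theta-c\,\bar\psi(\theta)\}.$$
*There are three regimes.*

1. *If $c\le c_k$, then $\rho_k(c)=\theta_k-c\,\bar\psi(\theta_k)>0$.*
2. *If $c_k\le c<c^*$, then $\rho_k(c)=\rho_0(c)>0$, which depends on neither $k$ nor $s$.*
3. *If $c\ge c^*$, then $\rho_k(c)=0$. If $c>c^*$, then $\mathcal R_n\to1$.*

**Remark 2:** (*oracle exponent*) Take $s=2$. By Theorem 2, the exponent $4/(4+k)$ is preserved at every interior point when $d=o(\log n)$. At a typical point it is lost for every $c>0$. In the second regime the roles of the two kinds of covariates are reversed, since it is the nonlinear ones that leave the exponent unchanged. The simulations of Giordano and Parrella (2014) are run at the centre of the cube, where all the prices vanish.

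**Remark 3:** (*unbiased weights*) The weight $\prod_{j\in A}(1+3x_jX(j))$ removes all the bias due to the linear covariates. Its second moment is $\prod_{j\in A}(1+3x_j^2)$, which equals $e^{\Psi(1)}$ by Lemma 2. One might guess that the linear covariates simply divide the sample size by this number. That would give the rate $n^{-\theta_k}e^{\theta_k\Psi(1)}$, and at a typical point the threshold $d\approx1.68\log n$. The guess is too pessimistic, because $\Psi$ is strictly convex when $\mathbf x_A\neq\mathbf 0$. For $k\ge1$ it gives the wrong exponent at a typical point for every $c<c^*$.

## 5. Extension to an unknown set of nonlinear covariates

The estimators of Section 3 use the set $C$. It can be dispensed with by combining estimators built for pairs of sets, an idea found in Cai and Low (2004) and Juditsky and Nemirovski (2020).

**Theorem 3** (unknown structure). *Assume (A1)–(A3), with $k$ and $s$ known. There is an estimator $\tilde m$, not depending on $C$, such that for every $C$ of size $k$*
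$$\sup_{m\in\mathcal M(C)}E[\tilde m-m(\mathbf x)]^2\le BW^2\log(2nd)\,\varphi_n .$$

Hence the exponent $\rho_k(c)$ and the threshold $c^*$ of Corollary 1 are the same when $C$ is unknown. We claim the profile of Theorem 1 only for known $C$.

## A. Assumptions and proofs

(A1) The covariates are uniform on $[-1,1]^d$. The errors are $N(0,\sigma_\varepsilon^2)$, with $\sigma_\varepsilon>0$ fixed, and they are independent of the covariates.

(A2) $m\in\mathcal M(C)$, where $|C|=k\ge0$ and the integer $s\ge1$ are fixed.

(A3) $\mathbf x\in(-1,1)^d$. The dimension $d$, the set $C$ and the point $\mathbf x$ may depend on $n$.

(A4) $\varsigma\to\infty$ and $\sum_{j\in A}|\kappa'(x_j)|^3=o(\varsigma^3)$.

The proofs use Lemmas 3 and 4 of Appendix B, together with two simple facts.

First, if $f\in\mathcal P$ and $\|f\|_\infty\le1$, then all the derivatives of $f$ are bounded by one. Indeed, $\partial_jf$ is half the difference of the values of $f$ at $x_j=\pm1$.

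Second, if $m\in\mathcal M(C)$, then
$$\mathcal R_n\ge m(\mathbf x)^2\big(1-\sqrt n\,\|m\|_2/\sigma_\varepsilon\big).\tag{8}$$
To see this, note that the laws of the sample under $m$ and $-m$ have Kullback–Leibler divergence $2n\|m\|_2^2/\sigma_\varepsilon^2$. Then use Pinsker's inequality and $(T-a)^2+(T+a)^2\ge2a^2$.

**Proof of Theorem 1.** Passing to a subsequence, suppose that $(\log n-\mathcal K)/\varsigma\to u\in[-\infty,\infty]$. For a real $u'$ put $L=(\mathcal K+u'\varsigma)/2$. Lemma 4 gives $\omega(L)\to\Phi(-u')$.

If $u'>u$, then $ne^{-2L}\to0$. Apply (8) to the polynomial that attains $\omega(L)$. This gives $\liminf\mathcal R_n\ge\Phi(-u')^2$.

If $u'<u$, then $e^{2L}/n\to0$. The estimator (6) has mean $E[f_hg_L]$. By (4) and (5), its bias is at most $\omega(L)+Bh^s$ and its variance is at most $Bh^{-k}e^{2L}/n$. Letting $h\to0$ slowly gives $\limsup\mathcal R_n\le\Phi(-u')^2$.

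Let $u'\to u$. Together with $0\le\mathcal R_n\le1$, this proves the result. □

**Proof of Theorem 2.** We begin with the upper bound. The polynomial $E[D_l(\mathbf X_C)m(\mathbf X_C,\cdot)]$ is bounded by $Bh_l^s$, and $\|D_l\|_2\le Bh_l^{-k/2}$. By (4), the $l$-th term of (7) contributes at most $Bh_l^s\omega(L_l)$ to the bias. Its standard deviation is at most
$$Bn^{-1/2}h_l^{-k/2}e^{L_l}\omega(L_l)=Bh_l^s\omega(L_l).$$
If $k=0$ there is no other error, and Lemma 3(a) gives the result.

If $k\ge1$, the remaining bias is at most $Bh_{l^*}^s\le Bn^{-\theta_k/2}\le B\varphi_n^{1/2}$. Let $\theta$ attain the minimum in $\varphi_n$, and put $\delta=(1-\theta_k)/W$. By Lemma 1, $\Psi(\theta+\delta)\le\Psi(\theta)+50$. Also $h_l^se^{-\theta L_l}\le n^{-\theta/2}$, because $\theta\le\theta_k$. So Lemma 3(a), used at $\theta+\delta$, gives
$$h_l^s\omega(L_l)\le B\varphi_n^{1/2}e^{-\delta L_l}.$$
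The $L_l$ form a nonnegative arithmetic progression, so $\sum_le^{-\delta L_l}\le BW$. The upper bound follows.

For the lower bound, fix a smooth function $\phi$ supported in $[-1,1]^k$, with $0\le\phi\le\phi(\mathbf 0)=1$. For $h\le1$, put $L=\frac12\log(nh^{2s+k})$ and let $f$ attain $\omega(L)$. If the constant $b>0$ is small enough, the function
$$m(\mathbf u)=b\,h^s\phi\big((\mathbf u_C-\mathbf x_C)/h\big)f(\mathbf u_A)$$
belongs to $\mathcal M(C)$, and $\sqrt n\|m\|_2\le b\le\sigma_\varepsilon/2$. By (8) and Lemma 3(b),
$$\mathcal R_n\ge e^{-B\sqrt{W\log(eW)}}\ h^{2s}\min_{0\le\theta\le1}e^{\Psi(\theta)-2\theta L}.$$

If $k=0$ or $\Psi'(\theta_k)\ge\log n$, take $h=1$. By convexity the minimum is attained in $[0,\theta_k]$, so it equals $\varphi_n$. Otherwise choose $h<1$ with $2L=\Psi'(\theta_k)$. The minimum is then attained at $\theta_k$, and its product with $h^{2s}$ is $n^{-\theta_k}e^{\Psi(\theta_k)}\ge\varphi_n$. □

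**Proof of Corollary 1.** By the strong law and the Lipschitz bound of Lemma 1, $\Psi(\theta)/d\to\bar\psi(\theta)$ uniformly in $\theta$. Since $W\le1+d$, Theorem 2 gives the exponent. The three regimes follow from the strict convexity of $\bar\psi$ and from $\bar\psi'(0)=1/c^*$.

Lemma 1 also gives $\int_0^1\kappa'(t)^3dt<\infty$. Hence (A4) holds almost surely, with $\varsigma$ of order $\sqrt d$, and Theorem 1 gives $\mathcal R_n\to1$ for $c>c^*$. □

**Proof of Theorem 3.** Let $C,C'$ have size $k$. For $U\subseteq C\cup C'$ put
$$K_h^U=\prod_{j\in U}K_{j,h}\prod_{j\in(C\cup C')\setminus U}K_{j,1}.$$
Consider the kernel $K_h^C+K_h^{C'}-K_h^{C\cap C'}$, which is symmetric in $C$ and $C'$. If $m\in\mathcal M(C)$, its last two terms give the same average of $m$, because they differ only in variables in which $m$ is affine. So this kernel satisfies (5), with $\mathbf x_{C\cup C'}$ in place of $\mathbf x_C$.

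Use it in (7), with weights built on the variables outside $C\cup C'$. Removing variables can only decrease $\omega$. We thus obtain an estimator $\hat m_{C,C'}=\hat m_{C',C}$ whose risk on $\mathcal M(C)$ is at most $BW^2\varphi_n$.

Let $N=\lceil8\log(2nd^k)\rceil$. If $N>n$, the estimator $0$ suffices, since $\varphi_n\ge1/n$. Otherwise split the sample into $N$ blocks of size $\lfloor n/N\rfloor$, and let $T_{C,C'}$ be the median of the $N$ block estimates. Note that $\varphi_{\lfloor n/N\rfloor}\le2N\varphi_n$.

Let $C_0$ be the true set. The inequalities of Chebyshev and Hoeffding and a union bound show that, with probability at least $1-1/n$,
$$|T_{C_0,C'}-m(\mathbf x)|\le BW\sqrt{N\varphi_n}\quad\text{for all }C'.$$
Let $\tilde m$ be $\min_C\max_{C'}T_{C,C'}$, truncated to $[-1,1]$. Before truncation it lies between $\min_CT_{C,C_0}$ and $\max_{C'}T_{C_0,C'}$, so it satisfies the same bound. The exceptional event adds at most $4/n\le4\varphi_n$ to the risk. □

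## B. Lemmas

Throughout this appendix, $\gamma=\operatorname{artanh}\tau$, so that $\nu=8/\sinh^2\gamma$.

**Proof of Lemma 1.** The substitution $\sinh\alpha=\sinh\gamma\sqrt{1-y^2}$ gives
$$J_\tau(\tau)=\frac13\int_0^1\frac{\tau y\,dy}{\sqrt{(1-y^2)(1-\frac89y^2)(1-\tau^2y^2)}}=\frac{\kappa'(\tau)}3 .$$
On $[0,\gamma]$ the integrand defining $J_\tau$ lies in $[1/3,1]$. Hence $\gamma\le\kappa'(\tau)\le3\gamma$.

Fix $t\le\tau$, and regard $J_\tau(t)$ for a moment as a function of $\nu$. Its logarithmic derivative is $-\frac12$ times a weighted average, over $[0,\operatorname{artanh}t]$, of the increasing function $\sinh^2\alpha/(1+\nu\sinh^2\alpha)$. So, with the limits of integration held fixed, $J_\tau(t)/J_\tau(\tau)$ is nondecreasing in $\nu$. Since $\nu$ decreases with $\gamma$,
$$\frac{d}{d\gamma}\log\frac{J_\tau(t)}{J_\tau(\tau)}\le-\frac{1/3}{J_\tau(\tau)}=-\frac1{\kappa'(\tau)}\le-\frac1{3\gamma}.$$
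The ratio therefore decreases strictly from 1 to 0. This gives existence, uniqueness and smoothness, as well as $0<\partial_\theta\gamma\le\kappa'(\tau)$.

Next, $\operatorname{artanh}t\ge J_\tau(t)\ge J_\tau(\tau)/2\ge\gamma/6$, so $\tau\le6t$. It follows that $\partial_\theta\psi_\theta=\kappa(\tau)\le\tau^2\log4\le50t^2$. Finally,
$$0<\partial_\theta^2\psi_\theta\le(1-\tau^2)\kappa'(\tau)^2\le9\gamma^2/\cosh^2\gamma\le9\tau^2\le324t^2 .\qquad\square$$

We now consider a single linear covariate. Identify $(u_0,u_1)\in\mathbb C^2$ with the function $u_0+u_1\xi$. Its two norms are
$$\|(u_0,u_1)\|_\infty=\max|u_0\pm u_1|,\qquad\|(u_0,u_1)\|_2^2=|u_0|^2+|u_1|^2/3 .$$
A functional $(v_0,v_1)$ acts by $\langle u,v\rangle=u_0v_0+u_1v_1$. It is the complex measure with masses $(v_0\pm v_1)/2$ at $\xi=\pm1$. Its dual norms are the total variation and $(|v_0|^2+3|v_1|^2)^{1/2}$. Evaluation at $t$ is $\delta_t=(1,t)$.

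Let $\mathbb S=\{z:0\le\operatorname{Re}z\le1\}$. Call $F:\mathbb S\to\mathbb C^2$ *admissible* if it is bounded, continuous, holomorphic in the interior, and satisfies $\|F(iy)\|_\infty\le1$ and $\|F(1+iy)\|_2\le1$ for all real $y$. Define *dual admissible* in the same way, with the dual norms.

**Lemma 2** (extremal pair). *For each $\tau\in(0,1)$ there are an admissible $F_\tau$ and a dual admissible $G_\tau$, with $\langle F_\tau,G_\tau\rangle\equiv1$, having the following properties.*

*(a) If $\tau=\tau(t,\theta)$, then $G_\tau(\theta)=e^{-\psi_\theta(t)/2}\delta_t$. Moreover, $\psi_1(t)=\log(1+3t^2)$.*

*(b) There are real functions $\Theta(y,\xi)$ and $\mu(y)\in(-1,1)$ such that, at $\xi=\pm1$, $F_\tau(iy)$ has value $e^{i\Theta(y,\xi)}$ and $G_\tau(iy)$ has mass $e^{-i\Theta(y,\xi)}(1+\xi\mu(y))/2$. For $|y|\le1/2$, with $\kappa$ and $\kappa'$ evaluated at $\tau$,*
$$\Big|\Theta(y,\xi)-\frac{\kappa y}2-\frac{\sin\lambda_0y}{2\lambda_0}\,\kappa'\,(\xi-\tau)\Big|\le B(\kappa'^2+\kappa'^3)|y|^3,\qquad\frac{(\mu(y)-\tau)^2}{1-\tau^2}\le\kappa'^2y^4 .$$

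For a zero coordinate we take $\tau=0$ and $F_0=G_0\equiv(1,0)$, which have the same properties.

**Proof.** *Step 1: elliptic functions.* Let $\lambda=\kappa'(\tau)/6$. Using the Jacobi functions with parameter (squared modulus) $\nu$, put
$$P(z)=-i\operatorname{sn}(i\lambda z),\qquad Q(z)=\operatorname{cn}(i\lambda z),\qquad R(z)=\operatorname{dn}(i\lambda z).$$
They satisfy
$$P'=\lambda QR,\quad Q'=\lambda PR,\quad R'=\lambda\nu PQ,\quad Q^2=1+P^2,\quad R^2=1+\nu P^2 .$$
For real $z\geq0$, up to the first pole, $(P,Q)=(\sinh\alpha,\cosh\alpha)$ with $J_\tau(\tanh\alpha)=\lambda z$. Since $J_\tau(\tau)=2\lambda$, there is no pole on $[0,2]$, and $(P,Q,R)(2)=(\sinh\gamma,\cosh\gamma,3)$.

We use two classical facts (Whittaker and Watson, 1927, Chapter 22). The first is that, for $0<\nu<1$, the Jacobi functions are real on the real axis, have a real period, and have their poles at $2jK+(2l+1)iK'$, where $K$ and $K'$ are the quarter periods. The case $\nu>1$ reduces to this one by the reciprocal modulus transformation. For $\nu=1$ the functions are $\tanh$ and $\operatorname{sech}$. In each case, $P,Q,R$ are holomorphic and bounded on a neighbourhood of $|\operatorname{Re}z|\le2$. On the imaginary axis, $P$ is imaginary and $Q,R$ are real, so all three have modulus at most one.

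The second fact is the addition formula
$$\operatorname{cn}(u+v)=\operatorname{cn}u\operatorname{cn}v-\operatorname{sn}u\operatorname{sn}v\operatorname{dn}(u+v).$$
Let a tilde denote evaluation at $2-z$. Then
$$Q\tilde Q+3P\tilde P=\cosh\gamma,\qquad Q\tilde P+3P\tilde Q=R\sinh\gamma,\qquad3Q\tilde P+P\tilde Q=\tilde R\sinh\gamma .\tag{9}$$
The first identity is the addition formula. For the second, note that
$$(Q\tilde P+3P\tilde Q)^2-(Q\tilde Q+3P\tilde P)^2=9P^2-Q^2=8P^2-1 .$$
So the two sides have the same square, $\sinh^2\gamma+8P^2$, and they agree at $z=0$. The third identity is the second one at $2-z$.

*Step 2: the pair.* On the imaginary axis let $M=|Q\pm3P|=(1+8|P|^2)^{1/2}\in[1,3]$. Let $a(z)$ be holomorphic, with bounded real part equal to $-\log M$ on $\operatorname{Re}z=0$ and to $-\frac12\log\cosh\gamma$ on $\operatorname{Re}z=1$. These boundary data are real analytic and even in $y$. Hence $a$ extends across both lines and can be chosen real on $[0,1]$. Define
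$$F_\tau=e^{a}\,(Q,\,3P),\qquad G_\tau=\frac{e^{-a}}{\cosh\gamma}\,(\tilde Q,\,\tilde P).$$
By (9), $\langle F_\tau,G_\tau\rangle\equiv1$.

On $\operatorname{Re}z=1$ the tilde is complex conjugation, so $|Q|^2+3|P|^2=\cosh\gamma$. Both $F_\tau$ and $G_\tau$ therefore have norm one there.

On $\operatorname{Re}z=0$ the two values of $F_\tau$ have modulus one. By (9), the value of $F_\tau$ at $\xi$ times the mass of $G_\tau$ at $\xi$ is $(1+\xi\tau R)/2$, which is positive. So $G_\tau$ has total variation one. This proves admissibility, and also the representation in (b) with $\mu(y)=\tau R(iy)$.

*Step 3: proof of (a).* Let $N_\theta(t)=\sup|\langle F(\theta),\delta_t\rangle|$, where $F$ runs over admissible maps. This is a finite convex function of $t$, with $N_\theta(0)=1$.

Take $\tau=\tau(t,\theta)$ and evaluate all functions at $z=\theta$. Equation (3) says that $t=\tilde P/\tilde Q$. So $G_\tau(\theta)$ is a positive multiple of $\delta_t$. By the three-lines theorem, $|\langle F,G_\tau\rangle|\le1$ for all admissible $F$, with equality for $F_\tau$. Hence $G_\tau(\theta)=\delta_t/N_\theta(t)$, and $F_\tau$ attains the supremum.

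The affine function $F_\tau(\theta)$ thus supports the convex function $N_\theta$ at $t$. The ratio of its slope to its value is
$$p=\frac{3P}{Q+3Pt}=\frac{3P\tilde Q}{\cosh\gamma}.$$
Since $p$ is smooth in $(t,\theta)$, it follows that $\partial_t\log N_\theta(t)=p$.

We have $1-t^2=\tilde Q^{-2}$ and $1-pt=Q\tilde Q/\cosh\gamma$. Therefore
$$(1-t^2)\{(1-pt)^2-p^2/9\}=1-\tau^2 .$$
Differentiate this in $\theta$ at fixed $t$. The third identity in (9) gives $t(1-pt)+p/9=\tau\tilde R/3$, and so
$$\partial_\theta\tau=\frac{\tilde R}{3\tilde Q^2}\,\partial_\theta p .$$
On the other hand, at fixed $\tau$ the derivative of $\tilde P/\tilde Q$ in $z$ is $-\lambda\tilde R/\tilde Q^2$. Implicit differentiation of $t=\tilde P/\tilde Q$ gives
$$\partial_\theta\tau=\frac{\lambda\tilde R}{\tilde Q^2}\,\partial_t\tau .$$
Comparing the two expressions, $\partial_\theta p=3\lambda\,\partial_t\tau=\frac12\partial_t[\kappa(\tau)]$.

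Since $p=0$ at $\theta=0$, we get $p=\frac12\partial_t\psi_\theta(t)$. Both $\log N_\theta(t)$ and $\psi_\theta(t)$ vanish as $t\to0$, so $\log N_\theta(t)=\psi_\theta(t)/2$. The value of $\psi_1$ follows because $G_\tau(1)$ has norm one. This proves (a).

*Step 4: proof of (b).* Fix $\tau$ and $\theta\in(0,1)$, and let $t=\tilde P(\theta)/\tilde Q(\theta)$. For real $z$ we have $\langle F_\tau(z),\delta_t\rangle\le e^{\psi_z(t)/2}$, with equality at $z=\theta$. Comparing derivatives gives
$$\langle F_\tau',G_\tau\rangle=\kappa(\tau)/2\tag{10}$$
at $\theta$. By analytic continuation, (10) holds on $\mathbb S$.

Write $\Theta=\chi(y)+\xi\beta(y)$, where $Q+3P=Me^{i\beta}$ and $\chi(0)=\beta(0)=0$. The differential equations give $\beta'=3\lambda R/M^2$. On the imaginary axis, (10) reads $\chi'+\tau R\beta'=\kappa/2$. Therefore
$$\partial_y\Theta=\frac\kappa2+\frac{3\lambda R}{M^2}\,(\xi-\tau R).\tag{11}$$

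By Lemma 1, $\gamma/6\le\lambda\le\gamma/2$. So $\tau\le6\lambda$ and $\nu\lambda^2\le2$. Also $|P(iy)|\le\lambda|y|$. For $|y|\le1/2$ we deduce that $R>0$ and
$$0\le1-M^{-2}\le8\lambda^2y^2,\qquad0\le1-R\le1-R^2\le\nu\lambda^2y^2\le2y^2 .$$
In particular $\sinh^2\gamma\,(1-R)^2\le16\lambda^2y^4$, which gives the second inequality in (b).

As a function of $y$, $R$ satisfies
$$R_{yy}+\nu\lambda^2R=2\lambda^2R(1-R^2),\qquad R(0)=1,\qquad R_y(0)=0 .$$
The coefficient $\nu\lambda^2=\frac29(1-\tau^2)(\kappa'(\tau)/\tau)^2$ is bounded, is analytic in $\tau^2$ near zero, and tends to $\lambda_0^2$ as $\tau\to0$. Hence $|\nu\lambda^2-\lambda_0^2|\le B\lambda^2$, and so $|R_{yy}+\lambda_0^2R|\le B\lambda^2$. Variation of constants gives $|R-\cos\lambda_0y|\le B\lambda^2y^2$.

Substituting these bounds in (11), we find
$$\partial_y\Theta=\kappa/2+3\lambda(\xi-\tau)\cos\lambda_0y+O\big((\lambda^2+\lambda^3)y^2\big).$$
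An integration completes the proof. □

We return to many covariates. By reflection we may assume that $x_j\ge0$. Given $(\tau_j)_{j\in A}$, put
$$\mathbf F=\bigotimes_{j\in A}F_{\tau_j},\qquad\mathbf G=\bigotimes_{j\in A}G_{\tau_j}.$$
Then $\mathbf F(z)$ is a complex multi-affine polynomial and $\mathbf G(z)$ is a complex measure on the vertices. All four norms are multiplicative on products, so $\mathbf F$ is admissible and $\mathbf G$ is dual admissible. Taking the real part of a polynomial increases neither of its norms.

**Lemma 3** (exponent of the modulus). *(a) For $f\in\mathcal P$ and $\theta\in[0,1]$,*
$$|f(\mathbf x_A)|\le e^{\Psi(\theta)/2}\,\|f\|_\infty^{1-\theta}\,\|f\|_2^\theta .$$
*Consequently $\log\omega(L)\le\Omega(L):=\min_{0\le\theta\le1}\{\Psi(\theta)/2-\theta L\}$.*

*(b) For all $L$, $\log\omega(L)\ge\Omega(L)-B\sqrt{W\log(eW)}$.*

**Proof.** Write $\Lambda=\Psi/2$ and take $\tau_j=\tau(x_j,\theta)$. By Lemma 2(a), $\mathbf G(\theta)$ is $e^{-\Lambda(\theta)}$ times evaluation at $\mathbf x_A$. Part (a) is the three-lines theorem applied to $\langle f,\mathbf G(z)\rangle$.

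For (b), let $0<\theta<1$ and define
$$f_L=\frac1{2\pi i}\int_{\operatorname{Re}z=v}\mathbf F(z)\,e^{(z-\theta)^2-zL}\,dz .$$
This does not depend on $v\in[0,1]$. Since $e<2\sqrt\pi$, the choice $v=0$ gives $\|f_L\|_\infty\le1$ and the choice $v=1$ gives $\|f_L\|_2\le e^{-L}$. In particular $e^{\theta L}f_L$ is integrable in $L$. The choice $v=\theta$ and Fourier inversion give $\int e^{\theta L}f_L\,dL=\mathbf F(\theta)$. Evaluating at $\mathbf x_A$ and taking real parts,
$$e^{\Lambda(\theta)}\le\int_{\mathbb R}e^{\theta L}\omega(L)\,dL .\tag{12}$$

Let $\delta=\frac12\sqrt{\log(eW)/W}\le\frac12$ and $H=81W\delta^2$. Lemma 1 gives $0\le\Lambda''\le162W$. Fix $\theta\in[\delta,1-\delta]$ and put $L_\theta=\Lambda'(\theta)$. Part (a), used at $\theta\pm\delta$, gives
$$e^{\theta L}\omega(L)\le\exp\{\Lambda(\theta)+H-\delta|L-L_\theta|\}.$$
Let $T=(H+\log(4/\delta))/\delta$. The region $|L-L_\theta|>T$ contributes at most $e^{\Lambda(\theta)}/2$ to (12). So some $L$ with $|L-L_\theta|\le T$ satisfies $e^{\theta L}\omega(L)\ge e^{\Lambda(\theta)}/(4T)$.

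The function $\omega(L)$ is nonincreasing and $e^L\omega(L)$ is nondecreasing. Hence $\theta L+\log\omega(L)$ is 1-Lipschitz, and
$$\log\omega(L_\theta)\ge\Lambda(\theta)-\theta L_\theta-T',\qquad T'=T+\log(4T)\le B\sqrt{W\log(eW)} .$$
This proves (b) for $L\in[L_\delta,L_{1-\delta}]$.

For $L<L_\delta$, monotonicity gives
$$\log\omega(L)\ge\Lambda(\delta)-\delta L_\delta-T'\ge\Lambda(0)-H-T' .$$
For $L>L_{1-\delta}$, the monotonicity of $e^L\omega(L)$ gives
$$\log\omega(L)\ge\Lambda(1-\delta)+\delta L_{1-\delta}-L-T'\ge\Lambda(1)-L-H-T' .$$
Both bounds are at least $\Omega(L)-H-T'$. □

**Lemma 4** (profile of the modulus). *Under (A4), for each $u\in\mathbb R$ and $L=(\mathcal K+u\varsigma)/2$, we have $\omega(L)\to\Phi(-u)$.*

**Proof.** Take $\tau_j=x_j$. Let $\pi$ be the law of independent signs $\xi_j$ with means $x_j$, so that $f(\mathbf x_A)=E_\pi f$ for $f\in\mathcal P$. Put
$$S(\boldsymbol\xi)=\varsigma^{-1}\sum_{j\in A}\kappa'(x_j)(\xi_j-x_j).$$
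By Lyapunov's theorem, $S$ converges under $\pi$ to a standard normal variable $Z$. Separating the terms with $x_j\le1/2$ from the others gives
$$\sum_j\kappa'(x_j)^2\le\tfrac43\varsigma^2+2\sum_j\kappa'(x_j)^3=o(\varsigma^3).$$

Let $q$ be smooth and compactly supported, with $0\le q\le1$. Put $\hat q(\zeta)=(2\pi)^{-1}\int q(v)e^{-i\zeta v}dv$. With $y=2\zeta/\varsigma$, define the polynomial and the measure
$$f_q=\int\mathbf F(iy)\,e^{-iy\mathcal K/2}\,\hat q(\zeta)\,d\zeta,\qquad\ell_q=\int\mathbf G(iy)\,e^{iy\mathcal K/2}\,\hat q(-\zeta)\,d\zeta .$$
We claim that
$$\max_{\boldsymbol\xi}|f_q(\boldsymbol\xi)-q(S(\boldsymbol\xi))|\to0,\qquad\|\ell_q-q(S)\pi\|_{TV}\to0 .\tag{13}$$

By admissibility, the range $|\zeta|>\zeta_0$ contributes at most $\int_{|\zeta|>\zeta_0}|\hat q|$ to either integral, in the relevant norm. For $|\zeta|\le\zeta_0$, Lemma 2(b) gives, uniformly in $\zeta$ and $\boldsymbol\xi$,
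$$\sum_j\Theta_j(y,\xi_j)-\frac{y\mathcal K}2=b_n(\zeta)S(\boldsymbol\xi)+o(1),\qquad b_n(\zeta)=\frac{\varsigma}{2\lambda_0}\sin\frac{2\lambda_0\zeta}{\varsigma}.$$
The modulus of $\mathbf G(iy)$ is the law of independent signs with means $\mu_j(y)$. By Lemma 2(b), its $\chi^2$ divergence from $\pi$ is at most $\exp\{y^4\sum_j\kappa'(x_j)^2\}-1$, which tends to zero. So it may be replaced by $\pi$.

Finally, $b_n$ tends to the identity in $C^1[-\zeta_0,\zeta_0]$. Hence the image under $b_n$ of the measure $\hat q(\zeta)\mathbf 1_{\{|\zeta|\le\zeta_0\}}d\zeta$ converges to that measure in total variation. We may therefore replace $b_n(\zeta)$ by $\zeta$, with an error that is uniformly small in $S\in\mathbb R$. The same holds with $\hat q(-\zeta)$. Letting $\zeta_0\to\infty$ proves (13).

Now replace $\zeta$ by $\zeta-i\varsigma/2$ in both integrals, which moves $iy$ to the line $\operatorname{Re}z=1$. This is allowed because $\hat q$ is entire and decays like $\zeta^{-2}$ in horizontal strips. Two integrations by parts in $\hat q$ give, with $B_q$ depending only on $q$,
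$$\begin{aligned}\|f_q\|_2&\le B_q\,\varsigma^2e^{-(\mathcal K+u'\varsigma)/2}&&\text{if }\operatorname{supp}q\subset[u',\infty),\\ |\langle f,\ell_q\rangle|&\le B_q\,\varsigma^2e^{(\mathcal K+u'\varsigma)/2}\|f\|_2&&\text{if }\operatorname{supp}q\subset(-\infty,u'].\end{aligned}$$

If $q$ is supported in $(u,\infty)$, then $\|f_q\|_2=o(e^{-L})$. By (13), $\|f_q\|_\infty\le1+o(1)$ and $f_q(\mathbf x_A)\to Eq(Z)$. So $\liminf\omega(L)\ge Eq(Z)$.

If $q$ is supported in $(-\infty,u)$ and $f$ attains $\omega(L)$, then $\langle f,\ell_q\rangle\to0$. By (13),
$$\omega(L)=E_\pi[f\,(1-q(S))]+o(1)\le1-Eq(Z)+o(1).$$
Letting $q$ increase to the indicator of each half-line proves the lemma. □
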